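# METRIC ENTROPY AND CONVEX HULLS OF VC SUBGRAPH CLASSES

Claude

*Autonomous unpublished manuscript*

A class of functions is a VC subgraph hull class if it lies in a multiple of the sequentially closed symmetric convex hull of a uniformly bounded VC subgraph class. Dudley (1987) left open whether a finite entropy integral in the supremum norm implies this property. For uniformly bounded classes, covering numbers $O(\varepsilon^{-r})$ in that norm are shown to imply it if and only if $r<1$. There is even a counterexample whose covering numbers are $O(\varepsilon^{-1}(\log 1/\varepsilon)^{-\gamma})$ for every $\gamma<1/2$. For classes indexed by ternary sequences with a given modulus of continuity, the exponent $1/2$ is sharp. Null sequences behave differently at the critical rate: for independent sets $A(n)$ and $b_n\downarrow0$, the sequence $\{b_n1_{A(n)}\}$ is a VC subgraph hull class if and only if $b_n=O(1/n)$.

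## 0. Introduction

Dudley (1987) gave several combinatorial conditions which, with measurability, imply the universal Donsker property. The weakest is that of being a VC subgraph hull class, called a "VC-hull class" by van der Vaart and Wellner (1996). It can be verified by exhibiting a representation. It is harder to refute, because the generating class may have any finite dimension and need not resemble the given class. This paper finds how small a class can be and still have no such representation.

We use the following terminology. For a collection $\mathscr C$ of sets, $S(\mathscr C)$ is the supremum of the sizes of the finite sets it shatters. A class $\mathscr G$ of nonnegative functions on $X$ is a *VC subgraph class* if the sets $\{(x,t):0\le t\le g(x)\}$, $g\in\mathscr G$, form a collection with $S<\infty$. Let $H(\mathscr G,M)$ consist of the finite sums $\sum t_jg_j$ with $g_j\in\mathscr G$ and $\sum|t_j|\le M$. Let $\overline H_s(\mathscr G,M)$ be its closure under pointwise limits of sequences.

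A class $\mathscr F$ is a *VC subgraph hull class* if $\mathscr F\subset\overline H_s(\mathscr G,M)$ for some $M<\infty$ and some uniformly bounded VC subgraph class $\mathscr G$. Boundedness is needed here, since $\{f_n+2n\}$ is a VC subgraph class whenever $0\le f_n\le1$. In all bounds on $M$, we normalize $\mathscr G$ to have values in $[0,1)$. All classes $\mathscr F$ will be nonnegative and uniformly bounded.

Let $D^{(\infty)}(\varepsilon,\mathscr F)$ be the largest number of members of $\mathscr F$ more than $\varepsilon$ apart in the supremum norm. In the Notes to his Section 3, Dudley left open whether

$$\int_0^1\big(\log D^{(\infty)}(\varepsilon,\mathscr F)\big)^{1/2}\,d\varepsilon<\infty \tag{0.1}$$

makes $\mathscr F$ a VC subgraph hull class.

A bare negative answer can be extracted from his Corollary 5.7. The uniform $L^2$ entropy of a hull class is $O(\varepsilon^{-t})$ for some $t<2$, whereas (0.1) allows entropy $\varepsilon^{-2}(\log1/\varepsilon)^{-4}$. His estimate was sharpened by Ball and Pajor (1990), van der Vaart and Wellner (1996) and Carl (1997). Such estimates, however, only exclude classes with covering numbers as large as $\exp(\varepsilon^{-2+o(1)})$. The actual threshold turns out to be near $1/\varepsilon$.

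Dudley's Theorem 3.1 concerns the narrower notion of hulls of VC classes of *sets*. It excludes from these the sequences $\{n^{-v}1_{A(n)}\}$, for independent sets $A(n)$ and $v=1,2,\dots$. We shall see that all of those sequences are VC subgraph hull classes.

Three known facts will be used. Let $\mathscr G^*$ be the collection of sets $\{g\in\mathscr G:g(x)\ge t\}$, for $x\in X$ and $t\in\mathbb R$. Put $V(\mathscr G):=\max(1,S(\mathscr G^*))$.

**(0.2)** [Assouad (1983a)] $\mathscr G$ is a VC subgraph class iff $V(\mathscr G)<\infty$.

**(0.3)** [Sauer (1972)] If $S(\mathscr C)\le V$, then $\mathscr C$ has at most $(N+1)^V$ traces on any $N$ points.

**(0.4)** [Haussler, Littlestone and Warmuth (1994)] Let $\mathscr C$ be a collection of subsets of a finite set, with $S(\mathscr C)\le V$. There is a rule for guessing $1_B(g_i)$ from $g_1,\dots,g_i$ and $1_B(g_1),\dots,1_B(g_{i-1})$ which errs with probability at most $2V/i$ whenever $B\in\mathscr C$ and the points $g_j$ are i.i.d.

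Section 1 states the results. Sections 2 and 3 construct representations, Sections 4 and 5 prove the lower bounds, and Section 6 contains notes on related work.

## 1. Statements of results

Let $Lx:=\max(1,\log x)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**(1.1) THEOREM.**

a) *If $\int_0^1D^{(\infty)}(\varepsilon,\mathscr F)\,d\varepsilon<\infty$, then $\mathscr F$ is a VC subgraph hull class.*

b) *There is a class $\mathscr F$ of continuous affine functions on the Hilbert cube which is not a VC subgraph hull class, although*

$$D^{(\infty)}(\varepsilon,\mathscr F)=O\left(\frac{(LL(1/\varepsilon))^5}{\varepsilon\,(L(1/\varepsilon))^{1/2}}\right)\quad\text{as }\varepsilon\downarrow0 .$$

*Thus the condition $D^{(\infty)}(\varepsilon,\mathscr F)=O(\varepsilon^{-r})$ implies the VC subgraph hull property iff $r<1$.*

Part a) is elementary. The example for b) is the one in the next theorem, which shows that among classes of its kind it is optimal up to the iterated logarithm. Let $\Omega:=\{0,1,2\}^{\mathbb N}$, and write $\omega|k$ for the word formed by the first $k$ letters of $\omega$. Consider classes $\{f_\omega:\omega\in\Omega\}$ such that

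$$\|f_\omega-f_{\omega'}\|_\infty\le\beta_k3^{-k}\quad\text{whenever }\omega|k=\omega'|k,\qquad k=0,1,\dots. \tag{1.2}$$

**(1.3) THEOREM.**

a) *If (1.2) holds with $\sum\beta_k^2<\infty$, then $\{f_\omega\}$ is a VC subgraph hull class.*

b) *Let $X$ be the set of arrays $x=(x_w)$ with entries in $[0,1]$, indexed by the nonempty ternary words. Put*

$$f_\omega(x):=\sum_{k\ge1}\alpha_k3^{-k}x_{\omega|k},\qquad \alpha_k:=k^{-1/2}(Lk)^5 .$$

*Then (1.2) holds with $\beta_k=O(\alpha_k)$, but $\{f_\omega\}$ is not a VC subgraph hull class.*

For null sequences there is an exact criterion, with no logarithmic factor. Call sets *independent* if any $n$ of them generate $2^n$ nonempty atoms.

**(1.4) THEOREM.** *Let $b_n\downarrow0$.*

a) *If $b_n=O(1/n)$, then every sequence with $0\le f_n\le b_n$ is a VC subgraph hull class. The generating class can be chosen with $V(\mathscr G)\le C$.*

b) *If the sets $A(n)$ are independent and $\{b_n1_{A(n)}\}\subset\overline H_s(\mathscr G,M)$, then $nb_n\le CMV(\mathscr G)$ for all $n$.*

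*Thus, for independent sets, $\{b_n1_{A(n)}\}$ is a VC subgraph hull class iff $b_n=O(1/n)$.*

For $0<v<1$, the sequence $\{n^{-v}1_{A(n)}\}$ satisfies all of the conditions numbered (1.2)–(1.5) in Dudley (1987). So even together they do not imply the VC subgraph hull property.

The generating classes constructed below consist of measurable functions when $\mathscr F$ does. The lower bounds need no measurability of $\mathscr G$.

## 2. Hulls of chains

A *chain* is a class of functions linearly ordered by pointwise comparison. Its subgraphs have at most $N+1$ traces on $N$ points. Hence a finite union of chains of nonnegative functions is a VC subgraph class. The first proof extends the device of adding constants from Dudley (1987), Theorem 2.1g).

**PROOF OF THEOREM 1.1a).** Assume $0\le f\le1$ for $f\in\mathscr F$. For $k\ge0$ let $\mathscr F_k$ be a maximal subset whose members are more than $2^{-k}$ apart. Then $\mathscr F_0$ has one member, and $\sum2^{-k}\operatorname{card}\mathscr F_k<\infty$.

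Form a tree by giving each member of $\mathscr F_{k+1}$ a parent in $\mathscr F_k$ within distance $2^{-k}$. By a diagonal argument, each $f$ can be assigned a branch whose $k$th vertex is within $2^{1-k}$ of $f$ for all $k$. Order the tree lexicographically. Let $r_k(f)$ be the rank of that $k$th vertex in $\mathscr F_k$, and put $\kappa(f):=\sum_k2^{3-k}r_k(f)$. This is bounded in $f$.

If the branch of $f$ precedes that of $f'$ and they first differ at level $k$, then
$$\kappa(f')-\kappa(f)\ge2^{3-k}\ge\|f-f'\|_\infty .$$
So the functions $f+\kappa(f)$ form a bounded chain, as do the constants $\kappa(f)$. □

**PROOF OF THEOREM 1.3a).** Treat letters as integers mod 3, and let $\lambda$ be the uniform product law on $\Omega$. Fix $x$. Let $F_w$ be the mean of $f_\omega(x)$ over the set $[w]$ of sequences beginning with $w$. For each letter $a$ put

$$y_w(a):=F_{wa}-F_w,\qquad d_w(a):=\tfrac23\big(y_w(a+1)-y_w(a-1)\big).$$

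Both sum to $0$ over $a$. Consequently $d_w(a-1)-d_w(a+1)=2y_w(a)$.

The terms of the series
$$\zeta_x(\omega):=\sum_{k\ge0}3^{k+1}d_{\omega|k}(\omega_{k+1})$$
are martingale differences, bounded by $4\beta_k$. So the series converges in $L^2(\lambda)$, has mean $0$, and has norm bounded uniformly in $x$. Also
$$\int_{[wa]}\zeta_x\,d\lambda=\tfrac13\int_{[w]}\zeta_x\,d\lambda+d_w(a).$$

For $i=0,1,2$, let $<_i$ be the lexicographic order obtained by listing the letters as $i,i+1,i+2$. The letter $a-1$ precedes $a$ in two of these orders, and $a+1$ precedes $a$ in one. Classifying $\omega'$ by the first place at which it differs from $\omega$, we get

$$\begin{aligned}\sum_{i=0}^2\int_{\{\omega'<_i\omega\}}\zeta_x\,d\lambda
&=\frac32\int\zeta_x\,d\lambda+\frac12\sum_{k\ge0}\big(d_{\omega|k}(\omega_{k+1}-1)-d_{\omega|k}(\omega_{k+1}+1)\big)\\
&=\sum_{k\ge0}y_{\omega|k}(\omega_{k+1})=f_\omega(x)-F_\varnothing .\end{aligned}$$

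For each $i$ and each sign, the functions $x\mapsto\int_{\{\omega'<_i\omega\}}\zeta_x^\pm\,d\lambda$, $\omega\in\Omega$, form a bounded chain. Thus $f_\omega$ is a signed sum of members of six fixed chains and the function $x\mapsto F_\varnothing$. These functions are measurable if the $f_\omega$ are, since $x\mapsto\zeta_x$ is then a limit of measurable maps into $L^2(\lambda)$. □

## 3. Sequences of order $1/n$

Adding constants handles sequences with $\sum b_n<\infty$, by giving each function its own range of values. For $b_n=1/n$, infinitely many scales must share one range. We arrange that, in suitable plane coordinates, every subgraph agrees with a half-plane outside a thin strip. Strips of different scales will cross in sets so small that all the coarser subgraphs have only boundedly many patterns there.

For $k\ge0$, let $S_k$ be the set of multiples of 3 in $[0,2\cdot4^k-2]$. It has more than $\frac23 4^k$ elements.

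**(3.1) PROPOSITION.** *For any sets $A(k,s)\subset X$, $k\ge0$, $s\in S_k$, there are functions $g^0_{ks},g^1_{ks}$ with values in $[0,1)$ such that*
$$g^1_{ks}-g^0_{ks}=4^{-k-1}1_{A(k,s)},$$
*and the class $\mathscr G$ of all these functions has $V(\mathscr G)\le C$.*

**PROOF.** Fix $x$. We define recursively integers $m_k(i)$, $0\le i<4^k$, which vanish at both ends and satisfy $|m_k(i+1)-m_k(i)|\le1$. Start with $m_0(0):=0$, and always set $m_k(-1):=m_k(4^k):=0$.

Given $m_k$, put $\Phi_k(i):=2i+m_k(i)$. Its increments are 1, 2 or 3. So for $s\in S_k$ there is a unique $i(s)$ with $0\le i(s)<4^k$ and
$$\Phi_k(i(s)-1)<s\le\Phi_k(i(s)).$$
We have $\Phi_k(i(s))\le s+2$, so $s\mapsto i(s)$ is one-to-one. *Mark* the index $i(s)$ if $x\in A(k,s)$. Define

$$g^0_{ks}(x):=(4i(s)+1)4^{-k-1},\qquad g^1_{ks}(x):=g^0_{ks}(x)+4^{-k-1}1_{A(k,s)}(x).$$

For $a=0,1,2,3$ let $m_{k+1}(4i+a):=3m_k(i)+e_a$, where

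$$e_0:=m_k(i-1)-m_k(i),\qquad e_2:=0,\qquad e_3:=m_k(i+1)-m_k(i).$$

If $i$ is unmarked, let $e_1:=0$. If it is marked, let $e_1:=e_0$ when $e_0\ne0$, and $e_1:=1$ otherwise. Consecutive $e_a$ differ by at most 1, and
$$m_{k+1}(4i+4)-m_{k+1}(4i+3)=m_k(i+1)-m_k(i).$$
So $m_{k+1}$ has the required properties.

For $0<t\le1$, define the integer $i_k$ by $i_k<4^kt\le i_k+1$, and put $\mu_k:=m_k(i_k)$. Call $(i_k,\mu_k)$ the *$k$-state* of $(x,t)$. The $(k+1)$-state determines the $k$-state, since $\mu_k$ is the integer nearest to $\mu_{k+1}/3$. It therefore also determines $a:=i_{k+1}-4i_k$ and $e_a=\mu_{k+1}-3\mu_k$.

Moreover, the $(k+1)$-state decides both inequalities $t\le g^0_{ks}(x)$ and $t\le g^1_{ks}(x)$:

- If $a=0$, the first holds iff $\Phi_k(i_k-1)=2i_k-2+\mu_k+e_0<s$.
- If $a\ge1$, the first holds iff $\Phi_k(i_k)=2i_k+\mu_k<s$.
- The second holds iff the first does, or else $a=1$, $e_1\ne0$ and $s\le\Phi_k(i_k)\le s+2$.

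Now let $\xi:=\lim3^{-k}\mu_k$, so that $|3^k\xi-\mu_k|\le1/2$. The linear form $\ell_k(t,\xi):=2\cdot4^kt+3^k\xi$ satisfies $-1/2\le\ell_k-\Phi_k(i_k)\le5/2$. Hence both inequalities hold when $\ell_k<s-5$, and both fail when $\ell_k>s+5$. Associate with $g^0_{ks}$ and $g^1_{ks}$ the strip $|\ell_k-s|\le5$, said to be of *level* $k$. A point lies in the strips of at most eight functions of each level.

Take $N$ functions from $\mathscr G$. Divide the pairs $(x,t)$ into groups according to whether $(t,\xi)$ is below, in or above each of their strips. The strips are bounded by at most $2N$ lines, so there are at most $CN^2$ groups. Within a group, the inequality $t\le g(x)$ can vary only for those $g$ whose strips contain the group. If these have at most one level, the group gives at most $2^8$ patterns.

Otherwise let $k<l$ be the two largest such levels. For two pairs in the group, put $u:=2\cdot4^k(t-t')$ and $v:=3^k(\xi-\xi')$. Then
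$$|u+v|\le10,\qquad|u+(3/4)^{l-k}v|\le5/2 .$$
It follows that $|v|\le50$ and $|u|\le60$. So the group contains at most $C$ different $(k+1)$-states. Each of them decides the inequalities for all levels up to $k$, and at most eight inequalities, of level $l$, remain.

Thus each group gives at most $C$ patterns. Values $t\notin(0,1]$ add at most two more in all. So $\mathscr G^*$ has at most $CN^2$ traces on $N$ functions, and $V(\mathscr G)\le C$. □

**PROOF OF THEOREM 1.4a).** Assume $0\le f_n\le1/n$, and expand in binary:
$$f_n=n^{-1}\sum_{j\ge1}2^{-j}1_{B(n,j)}.$$
Give the pair $(n,j)$ the level $k$ for which $4^{k-2}<n2^{j/2}\le4^{k-1}$. At most $4^{k-1}\sum_j2^{-j/2}<\frac234^k$ pairs have level $k$, so their sets can be listed among the $A(k,s)$. By Proposition 3.1, the $j$th term of $f_n$ is a multiple of some $g^1_{ks}-g^0_{ks}$, with coefficient $n^{-1}2^{-j}4^{k+1}\le64\cdot2^{-j/2}$. Hence $f_n\in\overline H_s(\mathscr G,310)$. □

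## 4. A coupling lemma

The lower bounds are proved on finite subsets of $X$. Restriction to a subset does not increase $V(\mathscr G)$.

**(4.1) LEMMA.** *If $X$ is finite and $f\in\overline H_s(\mathscr G,M)$, there is a random pair $(\sigma,g)$, with finitely many values in $\{-1,1\}\times\mathscr G$, such that $f(x)=2M\,E\sigma g(x)$ for all $x$.*

**PROOF.** The symmetric convex set $H(\mathscr G,M)$ is a neighborhood of $0$ in its finite-dimensional span. So its closure lies in $H(\mathscr G,2M)$. Adding a multiple of $g-g$ makes the sum of the absolute coefficients exactly $2M$. □

Say that $t$ *separates* two numbers if exactly one of them is $\ge t$. Write Ent for Shannon entropy and Inf for mutual information, with natural logarithms. The next lemma produces two random points which differ in many bits, yet are almost indistinguishable at a given set of thresholds.

**(4.2) LEMMA.** *Let $X$ and $\mathscr G$ be finite, $V(\mathscr G)\le V$, and let $\nu$ be a law on $\mathscr G$. Here $V$, and $m$ and $R$ below, are positive integers. Let $x$ be a random point such that $z_1(x),\dots,z_N(x)$ are independent fair bits. Let $W$ be a random variable with $\operatorname{Inf}(x;W)\le m$ which determines a set $\mathscr T$ of at most $m$ real numbers.*

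*Then there is a random point $x'$, with $(x',W)$ distributed as $(x,W)$, such that:*

a) *If $g$ has law $\nu$ and is independent of $(x,x',W)$, the number $J$ of points of $\mathscr T$ separating $g(x)$ and $g(x')$ satisfies $EJ\le2/R$.*

b) *For an absolute constant $C_0\ge1$,*
$$\sum_{i=1}^N\Pr\{z_i(x)\ne z_i(x')\}\ge N/2-C_0Vm(LR)^2 .$$

**PROOF.** Put $a:=2Vm$ and $p:=Ra$. Take $g_1,\dots,g_p$ i.i.d. with law $\nu$, independent of $(x,W)$. Let $Y_i$ be the number of $t\in\mathscr T$ with $t\le g_i(x)$, and let
$$U:=(W,g_1,\dots,g_p,Y_1,\dots,Y_p).$$
Apply (0.4), conditionally on $(x,W)$, to each set $\{g:g(x)\ge t\}$, $t\in\mathscr T$, and add the guesses. This gives an integer $\hat Y_i$, depending only on $W,g_1,\dots,g_i,Y_1,\dots,Y_{i-1}$, with $E|Y_i-\hat Y_i|\le a/i$.

An integer variable with mean absolute value at most $u$ has entropy at most
$$\phi(u):=\log(1+2u)+u\log(1+1/u),$$
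by comparison with the law proportional to $(u/(1+u))^{|z|}$. Since $\phi$ is increasing, the chain rule gives

$$\operatorname{Inf}(x;U)\le m+\sum_{i\le p}\phi(a/i)\le m+a\int_0^R\phi(1/y)\,dy\le C_0Vm(LR)^2 .$$

Given $U$, let $x'$ be a conditionally independent copy of $x$. The guesses for a new function $g$ depend only on $(U,g)$. The expected number of wrong guesses is at most $a/(p+1)\le1/R$, both for $x$ and for $x'$. At a separating $t$ the guess is wrong for one of the two points. This proves a).

Let $q_i:=\Pr\{z_i(x)=1\mid U\}$. By Pinsker's inequality,
$$\Pr\{z_i(x)\ne z_i(x')\}=\tfrac12-2E(q_i-\tfrac12)^2\ge\tfrac12-\operatorname{Inf}(z_i(x);U).$$
The bits are independent, so $\sum_i\operatorname{Inf}(z_i(x);U)\le\operatorname{Inf}(x;U)$. This proves b). □

**PROOF OF THEOREM 1.4b).** Assume $V:=V(\mathscr G)<\infty$. Since $b_n\le M$, we may suppose $n\ge8C_0V$. Restrict to one point in each atom of $A(1),\dots,A(n)$, and let $x$ be uniform on these points. Choose $i$ uniformly from $\{1,\dots,n\}$, and then choose $(\sigma,g)$ to represent $b_i1_{A(i)}$ as in Lemma 4.1. Let $\nu$ be the law of $g$.

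Apply Lemma 4.2 with $W$ constant, $R=1$, $m:=\lfloor n/(4C_0V)\rfloor$ and $\mathscr T:=\{j/m:0\le j<m\}$. Then

$$b_n/4\le E\,b_i|1_{A(i)}(x)-1_{A(i)}(x')|\le2M\,E|g(x)-g(x')|\le2M\,E(J+1)/m\le6M/m.\qquad\square$$

## 5. A lower bound for trees

By Theorem 1.4a), independent bits at many scales cause no obstruction as long as each function involves only one scale. Here each function involves all of them.

**(5.1) PROPOSITION.** *Let $n$ be a power of 3 and $Q:=n^7$. Let $X$ be the set of 0–1 arrays indexed by the words of lengths $1,\dots,n$ in an alphabet of $Q$ letters. For words $\omega$ of length $n$ put*
$$f_\omega(x):=\sum_{k=1}^nQ^{-k}x_{\omega|k}.$$
*If $\{f_\omega\}\subset\overline H_s(\mathscr G,M)$ with $V(\mathscr G)\le V<\infty$, and $n$ is large enough in terms of $V$, then*
$$M\ge c\,n^{1/2}V^{-2}(\log n)^{-4}.$$

At every scale, Lemma 4.2 will force the values of the generating functions to move within small cells. By (0.3), at most scales this movement hardly changes the rank of a generator among those used for nearby words $\omega$. By the following martingale estimate, at most scales rank nearly determines position in a cell. These three facts are compatible only if $M$ is large.

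**(5.2) LEMMA.** *Take successive partitions of $[0,1)$ into equal intervals, called $k$-cells for $k\ge1$, each $k$-cell consisting of $Q$ of the $(k+1)$-cells. Let $\rho$ be a finite measure on $[0,1)$. On a $k$-cell $I$ define*
$$Z_k:=\frac{\rho(I)}{|I|},\qquad\Delta_k:=\sum_{K}\left|\frac{\rho(K)}{\rho(I)}-\frac1Q\right|,$$
*where $K$ runs over the $(k+1)$-cells in $I$, and $\Delta_k:=0$ if $\rho(I)=0$. Then for every $b>0$,*
$$\sum_k\int\Delta_k^2\,1\{b\le Z_k\le2b\}\,d\rho\le18\,\rho([0,1)).$$

**PROOF.** The function $\psi(z):=z^2/(z+b)$ satisfies $0\le\psi(z)\le z$ for $z\ge0$, and
$$\psi(y)-\psi(z)-\psi'(z)(y-z)=\frac{b^2(y-z)^2}{(z+b)^2(y+b)}.$$
On a $k$-cell $I$ with $Z_k=z$, the Lebesgue mean of $Z_{k+1}$ is $z$ and that of $|Z_{k+1}-z|$ is $z\Delta_k$. So $\int_I(\psi(Z_{k+1})-\psi(Z_k))\,dt\ge0$. If $b\le z\le2b$, then by the Cauchy–Schwarz inequality this integral is at least
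$$\frac{|I|\,z^2\Delta_k^2}{9(z+b)}\ge\frac{\rho(I)\Delta_k^2}{18}.$$
The sum of the integrals over $I$ and $k$ telescopes, and is at most $\rho([0,1))$. □

**PROOF OF PROPOSITION 5.1.** By Lemma 4.1 we may take $\mathscr G$ finite and find a random triple $(\omega,\sigma,g)$, with $\omega$ uniform, such that
$$f_\omega(x)=2M\,E(\sigma g(x)\mid\omega)\quad\text{for every }x.$$
For each word $w$ define a measure on $\mathscr G$ by
$$\nu_w(\cdot):=\Pr\{\omega\text{ begins with }w,\ g\in\cdot\,\}.$$
It has mass $Q^{-|w|}$ and decreases when $w$ is extended. Write $\nu:=\nu_\varnothing$. From now on $x$ is uniform on $X$ and independent of $(\omega,\sigma,g)$.

Let $\Lambda$ be the least power of 3 exceeding $12C_0V(6\log n)^2$. For large $n$ we have $\Lambda\le n$. Take $k$-cells of length $\ell_k:=\Lambda Q^{-k}$, closed on the left. Let $I_k$ be the $k$-cell containing $g(x)$, and put
$$Z_{jk}:=\nu_{\omega|j}\{h:h(x)\in I_k\}/\ell_k .$$
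This is nonincreasing in $j$.

If $n^{-3}/2\le Z_{jk}\le2n$, let $\Delta_{jk}$ be the value on $I_k$ of the function $\Delta_k$ of Lemma 5.2, with $\rho$ the image of $\nu_{\omega|j}$ under $h\mapsto h(x)$. Otherwise let $\Delta_{jk}:=0$. Summing the lemma over the words of length $j$ and over $O(\log n)$ values of $b$ gives

$$\sum_kE\Delta_{jk}^2\le C\log n\quad\text{for each }j. \tag{5.3}$$

*Step 1. A coupling at scale $k$.* Fix $1\le k\le n$, and write $\ell:=\ell_k$, $I:=I_k$. In each $k$-cell $K$ choose a uniform point $\theta_K$, independently of everything else. Call $K$ *heavy* if $\nu\{h:h(x)\in K\}>n\ell$. There are at most $1/(n\ell)$ heavy cells.

Let $W$ consist of the $\theta_K$ and the set of heavy cells, so that $\operatorname{Inf}(x;W)\le(\log2)/\ell$. Let $\mathscr T$ consist of the left endpoints of the $k$-cells, the $\theta_K$, and the points dividing each heavy cell into $n$ equal parts.

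Apply Lemma 4.2 to the bits $x_w$, $|w|=k$, with $m=3/\ell$ and $R=n^6$. We obtain $x'$, depending on $k$, with $(x,x',W)$ independent of $(\omega,\sigma,g)$, and with
$$EJ\le2n^{-6},\qquad\Pr\{x_{\omega|k}\ne x'_{\omega|k}\}\ge1/4 .$$
A prime will indicate a quantity computed from $x'$ in place of $x$.

Suppose $|w|=k$ and $x_w\ne x'_w$. In $f_\omega(x)-f_\omega(x')$ the first nonzero term dominates the rest. So for all $\omega$ beginning with $w$, this difference has the same sign and has absolute value at least $Q^{-k}/2$. Writing $E_k$ for conditional expectation given $(x,x',W,\omega|k)$, we conclude that

$$E\,\big|E_k\,\sigma(g(x)-g(x'))\big|\ge\frac{\ell}{16M\Lambda}. \tag{5.4}$$

*Step 2. Removing cells of extreme density.* Let $p_K:=\Pr\{g(x)\in K\mid x,\omega|k\}$, so that $p_I=\Lambda Z_{kk}$. Put $\chi:=\min(1,np_I)$. Let $\tau$ be the right endpoint of $I$ if $g(x)\ge\theta_I$, and the left endpoint otherwise. Its mean over $\theta_I$ is $g(x)$. Set
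$$y:=\chi g(x)+(1-\chi)\tau .$$

Given $x$ and $\omega|k$, the variable $E_k\sigma(y-g(x))$ is a sum, over cells $K$, of independent centered functions of $\theta_K$. The term for $K$ is bounded by $\ell p_K$, and vanishes if $p_K\ge1/n$. Hence
$$E|E_k\sigma(y-g(x))|\le\ell n^{-1/2}.$$
The same holds with primes, since $(x',W)$ is distributed as $(x,W)$.

If $J\ge1$, then $|y-y'|\le2J\ell$. If $J=0$, then $I=I'$ and $\tau=\tau'$, so
$$|y-y'|\le\chi|g(x)-g(x')|+\ell|\chi-\chi'|.$$
For $p,p'\ge0$ we have $p\,|\min(1,np)-\min(1,np')|\le|p-p'|$. Therefore
$$E|\chi-\chi'|1\{J=0\}\le E\sum_K|p_K-p'_K|\le2\Pr\{I\ne I'\}\le2EJ .$$

Next put
$$e:=\nu\{h:\text{an endpoint of }I\text{ separates }h(x)\text{ and }h(x')\}/\ell .$$
The cell $I$ is heavy iff $Z_{0k}>n$. Given $(x,x')$, each nonheavy cell equals $I$ with probability at most $n\ell$. So $Ee1\{Z_{0k}\le n\}\le2nEJ$, and
$$\Pr\{e>n^{-4},\ Z_{0k}\le n\}\le4/n .$$
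Define

$$\Gamma_k:=\{J=0,\ e\le n^{-4},\ Z_{kk}\ge n^{-3},\ Z_{0k}\le n\},\qquad\delta_k:=1_{\Gamma_k}\frac{|g(x)-g(x')|}{\ell}\le1 .$$

If $J=0$ and $Z_{0k}>n$, then $|g(x)-g(x')|\le\ell/n$, because heavy cells were subdivided. If $Z_{kk}<n^{-3}$, then $\chi\le1/n$. Combining these estimates with (5.4) gives, for large $n$,

$$\frac1{16M\Lambda}\le2n^{-1/2}+4EJ+\frac5n+E\delta_k\le3n^{-1/2}+E\delta_k . \tag{5.5}$$

*Step 3. Rank determines position.* Let $B:=\{h:h(x)\ge g(x)\}$, which belongs to $\mathscr G^*$. For $j\le k$ put $\eta_{jk}:=\nu_{\omega|j}(B\triangle B')/\ell$. We claim that

$$\delta_k\le\Delta_{jk}+\Delta'_{jk}+5/n\quad\text{on }\Gamma_k\cap\{\eta_{jk}\le n^{-4}\}. \tag{5.6}$$

On this event $I=I'$, the number $Z:=Z_{jk}$ lies in $[n^{-3},n]$, and $|Z-Z'|\le e$. So both $Z$ and $Z'$ lie in $[n^{-3}/2,2n]$. Write $I=[t,t+\ell)$ and set
$$u:=\frac{g(x)-t}{\ell},\qquad v:=\frac{\nu_{\omega|j}\{h:t\le h(x)<g(x)\}}{\ell Z}.$$
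Comparison with the endpoints of the $(k+1)$-cell containing $g(x)$ gives $|u-v|\le\Delta_{jk}+1/Q$. The same holds with primes. Also $|Zv-Z'v'|\le e+\eta_{jk}$, so
$$|v-v'|\le(2e+\eta_{jk})/Z\le3/n .$$
Since $\delta_k=|u-u'|$, (5.6) follows.

*Step 4. Ranks seldom change.* We show that for $0\le r<n$,

$$\sum_{k=r+1}^n\Pr\big(\Gamma_k\cap\{\eta_{k-r,k}>n^{-4}\}\big)\le CV(r+1)\log n . \tag{5.7}$$

Put $T:=n^4Q^r$. Given all previous variables, draw independent samples $\Sigma_1,\dots,\Sigma_{n-r}$, where $\Sigma_j$ consists of $T$ independent functions with law $Q^j\nu_{\omega|j}$. Let $\Xi$ consist of $g$ and all these samples, and let $Y_j:=B\cap\Sigma_j$.

By (0.3), given $\Xi$ the whole sequence $(Y_j)$ has at most $(nT+1)^V$ possible values. Guess $Y_j$ by its most likely value given $\Xi,Y_1,\dots,Y_{j-1}$, and let $q_j$ be the probability of error. A law whose largest atom is $p$ has entropy at least $-\log p\ge1-p$. Thus

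$$\sum_jq_j\le\sum_j\operatorname{Ent}(Y_j\mid\Xi,Y_1,\dots,Y_{j-1})\le V\log(nT+1)\le CV(r+1)\log n .$$

Now fix $j$ and use the coupling at scale $k=j+r$. Let $D$ be the event that $Y_i=Y'_i$ for all $i<j$ but $Y_j\ne Y'_j$. On $D$, the guess fails for $x$ or for $x'$. Since $(\Xi,x')$ is distributed as $(\Xi,x)$, we get $\Pr(D)\le2q_j$.

Condition on $(x,x',W,\omega,g)$, and suppose that $\Gamma_k$ holds and $\eta_{jk}>n^{-4}$. The probability that $\Sigma_j$ misses $B\triangle B'$ is at most
$$\exp(-TQ^j\ell n^{-4})=\exp(-\Lambda)\le1/4 .$$
If $h\in B\triangle B'$, then either $h(x)\in I$ or an endpoint of $I$ separates $h(x)$ and $h(x')$. So $\nu(B\triangle B')\le2n\ell$. The probability that an earlier sample meets $B\triangle B'$ is therefore at most
$$2TQ^{j-1}\cdot2n\ell=4n^5\Lambda/Q\le4/n\le1/4 .$$
Hence $D$ has conditional probability at least $1/2$. The $k$th term in (5.7) is thus at most $4q_j$, which proves (5.7).

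*Step 5. Averaging over scales.* Let $4n^{-1/2}\le a\le1$ and $s:=\lceil n^{1/2}/a\rceil\le n/2$. Choose $k$ uniformly from the integers in $(n/2,n]$, and independently choose $r$ uniformly from $\{0,\dots,s-1\}$.

If $\delta_k>a$, then $\Gamma_k$ holds. By (5.6), either $\eta_{k-r,k}>n^{-4}$ or one of $\Delta_{k-r,k}$, $\Delta'_{k-r,k}$ exceeds $a/4$. The last two variables have the same law. So (5.7), (5.3) and Chebyshev's inequality give

$$\Pr\{\delta_k>a\}\le\frac{CVs\log n}{n}+\frac{C\log n}{sa^2}\le\frac{CV\log n}{a\,n^{1/2}} .$$

Integrating in $a$, we find that the average of $E\delta_k$ over these $k$ is at most $CVn^{-1/2}(\log n)^2$. Since $\Lambda\le CV(\log n)^2$, the proposition follows from (5.5). □

**PROOF OF THEOREMS 1.3b) AND 1.1b).** For $k\ge1$ we have $\sum_{i>k}\alpha_i3^{-i}\le C\alpha_k3^{-k}$, which gives (1.2). It also gives $D^{(\infty)}(\varepsilon,\{f_\omega\})\le3^k$ whenever $\varepsilon\ge C\alpha_k3^{-k}$. Taking the least such $k$ yields the bound in Theorem 1.1b).

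Suppose $\{f_\omega\}\subset\overline H_s(\mathscr G,M)$ with $V:=V(\mathscr G)<\infty$. Let $n$ be a large power of 3, define $p$ by $3^p=n^7$, and put $N:=np$. Then $\alpha_N=\min_{k\le N}\alpha_k$.

Restrict to the arrays with $x_w\in\{0,\alpha_N/\alpha_{|w|}\}$ for $|w|=p,2p,\dots,np$, and $x_w=0$ for all other $w$. Reading blocks of $p$ ternary letters as single letters, we obtain $\alpha_N$ times the class of Proposition 5.1. Hence
$$M\ge c\,\alpha_Nn^{1/2}V^{-2}(\log n)^{-4}\ge cV^{-2}(\log n)^{1/2},$$
which is false for large $n$. □

## 6. Notes

The closest earlier work on Theorem 1.4b) concerns the evaluations $g\mapsto g(x)$ on a VC subgraph class, without convex hulls. Their shattering dimension at scale $\varepsilon$ is $O(V/\varepsilon)$, and this order is attained [Alon, Ben-David, Cesa-Bianchi and Haussler (1997), Kleer and Simon (2021)]. The entropy estimates of Rudelson and Vershynin (2006) offer another route from there to Theorem 1.4b). Bounds of this kind treat one scale at a time, and so give no obstruction at covering numbers $O(1/\varepsilon)$.

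The use of a prediction rule to bound packing numbers, which underlies Lemma 4.2, is due to Haussler (1995). The random rounding in Step 2 is a form of Maurey's argument [Pisier (1981)]. The construction in Section 3 was suggested by the graphs of Laakso (2002) and the Hölder embeddings of Assouad (1983b).

One range is left open. For an arbitrary class, the bound $D^{(\infty)}(\varepsilon,\mathscr F)=O(\varepsilon^{-1}(L(1/\varepsilon))^{-\gamma})$ implies the hull property if $\gamma>1$, and does not if $\gamma<1/2$. Theorem 1.3a) reaches every $\gamma>1/2$, but only under the corresponding modulus condition (1.2). Without that condition, the cases $1/2\le\gamma\le1$ are not decided here.
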